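# Encrypted stabilization with a slow zooming-in factor: The order of a re-encryption free conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller can run over homomorphically encrypted data without re-encryption if its state matrix divided by the zooming-in factor $\omega$ is an integer matrix and the closed-loop spectral radius $\rho_c$ is below $\omega$. A pre-given controller rarely meets both conditions. We ask whether a controller with almost the same closed-loop response can meet them, and at what order. For every real process with nonzero transfer matrix, every stabilizing controller, and all but finitely many $\omega\in(\rho_c,1)$, we construct such a controller with error $\varepsilon$ and order $O((\log\frac1\varepsilon)^{3/2})$. Without disturbances or reference, and under a known bound on the initial state, its encrypted version stabilizes the process with a memoryless actuator and a modulus polynomial in $1/\varepsilon$. For fixed $\omega$ and time-invariant controllers, the order is optimal up to a constant factor whenever the pre-given state matrix $F$ satisfies $\rho(F)>\omega$ and $\rho(F)/\omega$ avoids a set of Hausdorff dimension zero.

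## I. Introduction

When a feedback law is evaluated on a remote server, the server sees the signals of the process. Homomorphic encryption (HE) removes this exposure by letting the server compute on ciphertexts [2], [3]. The plaintexts are integers modulo a fixed number, so a dynamic controller with a non-integer state matrix eventually overflows [4]. Re-encryption of the control input solves this problem, at the price of a return channel from the actuator [5].

Several methods avoid re-encryption. Stable controllers can be replaced by finite impulse response filters [6]. General controllers can be approximated by a time-varying implementation [7]. Time-invariant integer controllers can be obtained by raising the order [8], and Lee, Lee and Kim [9] show that a stabilizing one always exists. Their conversion of a single-input single-output controller preserves the transfer function from the reference to the output. It does not claim to keep the responses to initial states or to noise close to the original ones.

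Another line of work uses the zooming-in factor $\omega$ of a dynamic quantizer [10] to scale the controller to integers [11], [1]. Let $s_F$ be the largest rational number in $(0,1]$ for which $F/s_F$ is an integer matrix. Feng, Ma, Kim and Xu [1] show that a simple encrypted loop works if $\rho_c<s_F$. This condition is restrictive: their example has $\rho_c=0.8655$ and $s_F=0.01$. Their main scheme therefore adds a deadbeat observer of a rational process, further ciphertexts, decryption at the sensor, and a copy of the models at the actuator.

This paper keeps the simple loop and asks the following question. *Can $\rho_c<s_F$ be enforced by an arbitrarily small change of the closed-loop response, and how many controller states does this take?* Theorem 1 shows that it can be enforced for real multivariable systems, with any $\omega\in(\rho_c,1)$ outside a finite set and with $O((\log\frac1\varepsilon)^{3/2})$ states for accuracy $\varepsilon$. Theorem 2 shows that, for fixed $\omega$, this order is necessary for almost every $F$ with $\rho(F)>\omega$. To the best of our knowledge, neither statement was known.

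The proofs borrow several ideas.

- The modification of the controller is a Youla parametrization, as in [9].
- Making a power series integral by zero-free factors goes back at least to Harbater [12]; see also [13]. We need a polynomial factor of small degree, and obtain it from Spencer's discrepancy theorem [14].
- The lower bound combines Maurey's empirical method [16] with a counting argument of Pisot and Erdős–Kahane type (see [17]). We apply that argument to the congruences in Newton's identities.

Section II formulates the problem. Section III gives two preliminary lemmas, the main results and a comparison of overheads. Section IV contains an example, and Section V concludes.

**Notation.** $\|\cdot\|$ is the $\infty$-norm or the induced matrix norm, and $\rho(\cdot)$ is the spectral radius. $\mathbb D$ is the closed unit disc and $\|f\|_{\mathbb D}:=\max_{\zeta\in\mathbb D}\|f(\zeta)\|$. Transfer functions are written in the delay variable $\zeta$. The quantizer $Q$ rounds each entry to a nearest integer, and it is not saturated if the norm of its argument is below its range. We use the following consequence of Bernstein's inequality and $\pi/7<1/2$.

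**(B)** The maximum modulus on the unit circle of a polynomial or trigonometric polynomial of degree at most $\ell$ is at most twice its maximum over the $7\ell$-th roots of unity.

## II. Framework

### A. Preliminaries of additively homomorphic encryption

The plaintexts are vectors over $\mathbb Z_q$. The cryptosystem provides maps $\mathbf{Enc}$ and $\mathbf{Dec}$ and operations $\oplus$ and $\cdot$ such that, modulo $q$,
$$\mathbf{Dec}(\mathbf{Enc}(v))=v,\quad \mathbf{Dec}(\mathbf c_1\oplus\mathbf c_2)=\mathbf{Dec}(\mathbf c_1)+\mathbf{Dec}(\mathbf c_2),\quad \mathbf{Dec}(Z\cdot\mathbf c)=Z\,\mathbf{Dec}(\mathbf c)$$
for every integer matrix $Z$.

### B. Problem formulation

The process and the pre-given controller are
$$x_p(t+1)=Ax_p(t)+Bu(t)+w(t),\qquad y(t)=Cx_p(t)+\nu(t),\tag{1}$$
$$x(t+1)=Fx(t)+Gy(t)+Rr(t),\qquad u(t)=Hx(t)+Jy(t)+Sr(t).\tag{2}$$
Here $x_p\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $x\in\mathbb R^{n_x}$ with $n_x\ge1$, and $x(0)=0$. All matrices are real and need not be rational.

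**Assumption 1.** The transfer matrix $P:=\zeta C(I-\zeta A)^{-1}B$ is not identically zero, and
$$\rho_c:=\rho(A_{\rm cl})<1,\qquad A_{\rm cl}:=\begin{bmatrix}A+BJC&BH\\GC&F\end{bmatrix}.$$

Let $K=[K_y\ \ K_r]$ be the transfer matrix of (2), and put $a:=\det(I-\zeta A)$ and $d:=\det(I-\zeta F)$. The closed-loop determinant is
$$\gamma:=\det(I-\zeta A_{\rm cl})=a\,d\,\det(I-K_yP).\tag{3}$$
Let $\Phi(t)$ be the closed-loop impulse response from $(w,\nu,r)$ to $(x_p,u)$. Its $w$-columns, shifted by one step, give the response to $x_p(0)$. Primes denote the same objects for another controller.

**Definition 1.** Let $\omega\in(0,1)$. An *$(\omega,\varepsilon)$-conversion* of (2) is a controller of the same form, of any order, such that

1. $F'/\omega$ is an integer matrix, and $G'/\omega$, $R'/\omega$, $H'$, $J'$, $S'$ are rational;
2. $\rho_c'<\omega$;
3. $\sum_{t\ge0}\|\Phi'(t)-\Phi(t)\|\le\varepsilon$.

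The least order of such a conversion is denoted by $m_\omega(\varepsilon)$.

For rational $\omega$, conditions 1 and 2 give $\rho_c'<\omega\le s_{F'}$, which is the hypothesis of [1, Lemma 1].

**A brief review of encryption by zooming in [1], [10].** Given a conversion, let $N$ be a common denominator of the rational matrices in condition 1. Let
$$M:=\sum_{t\ge0}\omega^{-t}\|\Phi'(t)\|,$$
which is finite by condition 2. With $l(t)=l(0)\omega^t$, the sensor sends $\mathbf y(t)=\mathbf{Enc}(Q(y(t)/l(t))\bmod q)$. The server starts from $\mathbf x(0)=\mathbf{Enc}(0)$ and computes
$$\mathbf x(t+1)=\tfrac{F'}{\omega}\cdot\mathbf x(t)\oplus\tfrac{NG'}{\omega}\cdot\mathbf y(t),\qquad \mathbf u(t)=NH'\cdot\mathbf x(t)\oplus N^2J'\cdot\mathbf y(t).\tag{4}$$
The actuator takes the representative of $\mathbf{Dec}(\mathbf u(t))$ in $[-q/2,q/2)^{n_u}$, multiplies it by $l(t)/N^2$, and applies the result $u_a(t)$. The following statement is a routine variant of those in [1], [10]. It is proved in the Appendix.

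**Proposition 1.** Suppose that $w$, $\nu$ and $r$ vanish and that $\|x_p(0)\|\le x_{\max}$. Put $\Lambda:=M(x_{\max}/l(0)+\frac12)$. If $q>2N^2\Lambda$ and the quantizer range exceeds $\|C\|\Lambda$, then the quantizer is never saturated, $\|x_p(t)\|\le\Lambda l(t)$, and
$$\|u_a(t)-u(t)\|\le\varepsilon x_{\max}+Ml(t)/2,$$
where $u$ is the input in the loop (1)–(2). Moreover, $u_a(t)-u(t)\to0$.

**Control objectives.** For a fixed $\omega\in(\rho_c,1)$, we aim to

1. construct conversions for all small $\varepsilon$;
2. keep $N$ and $M$, and hence $q$, polynomial in $1/\varepsilon$;
3. determine the growth of $m_\omega(\varepsilon)$.

## III. Controller design

### A. A preliminary result

The new controller will have a denominator of the form $\alpha d+\beta b$. The zeros of $\alpha$ give new closed-loop poles, and $\beta/\alpha$ measures the change of the response. In this subsection we make such a polynomial integral.

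We use one result from discrepancy theory. It combines Spencer's bound [14] with the rounding inequality of Lovász, Spencer and Vesztergombi [15].

**(S)** There is an absolute constant $c$ such that, for every $Y\in[-1,1]^{14\ell\times\ell}$ and $x\in\mathbb R^\ell$, some $\xi\in x+\mathbb Z^\ell$ satisfies $\|Y\xi\|\le c\sqrt\ell$.

**Lemma 1.** There is an absolute constant $c_1$ with the following property. Let $d$ be a real polynomial with $d(0)=1$, and let $T$ be a power of two. Then there is a real polynomial $h$ with $\deg h<T$, $h(0)=0$ and $\|h\|_{\mathbb D}\le c_1\sqrt T$ such that the Taylor coefficients of $de^h$ of degree below $T$ are integers.

**Proof.** Apply (S) to the real and imaginary parts of $\sum_{j<\ell}\xi_j\zeta^j$ at the $7\ell$-th roots of unity, and then apply (B). This shows that every class $x+\mathbb Z^\ell$ contains the coefficient vector of a polynomial of norm $O(\sqrt\ell)$ on $\mathbb D$.

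Start with $\ell=1$ and $h=0$. Suppose that $de^h\equiv z\pmod{\zeta^\ell}$ with $z\in\mathbb Z[\zeta]$. Since $z(0)=1$, there are real numbers $x_j$ with
$$de^h\equiv z\Big(1+\zeta^\ell\sum_{j<\ell}x_j\zeta^j\Big)\pmod{\zeta^{2\ell}}.$$
Choose $\xi\in-x+\mathbb Z^\ell$ as above and add $\zeta^\ell\sum_j\xi_j\zeta^j$ to $h$. This replaces each $x_j$ by the integer $x_j+\xi_j$, so $de^h$ is now integral modulo $\zeta^{2\ell}$. The norms of the terms added for $\ell=1,2,4,\dots,T/2$ sum to $O(\sqrt T)$. ∎

**Lemma 2.** Fix $k\ge1$, $c_0\ge1$ and $\chi>1$. Let $d,b,p_1,p_2$ be real polynomials of degree at most $k$, and let $\kappa\ge1$. Suppose that

- $d(0)=1$, $b(0)=0$ and $p_1d+p_2b=1$;
- $\|d\|_{\mathbb D},\|b\|_{\mathbb D}\le c_0$, and $|b|\ge1/c_0$ on the annulus $1/\chi\le|\zeta|\le\chi$;
- $\|p_1\|_{\mathbb D},\|p_2\|_{\mathbb D}\le\kappa$, and the lowest nonzero coefficient of $b$ has modulus at least $1/\kappa$.

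There is a constant $c=c(k,c_0,\chi)$ such that, for every power of two $T\ge\max\{c,\log\kappa\}$, there exist real polynomials $\alpha,\beta$ of degree at most $cT^{3/2}$ with the following properties:

(a) $\alpha(0)=1$ and $\alpha d+\beta b\in\mathbb Z[\zeta]$;

(b) $e^{-c\sqrt T}\le|\alpha|\le e^{c\sqrt T}$ on $\mathbb D$;

(c) $\zeta^{T-k}$ divides $\beta$, and $\|\beta\|_{\mathbb D}\le c\kappa^2T^{3/2}$.

**Proof.** Implied constants depend only on $k,c_0,\chi$.

**Step 1.** We truncate $e^h$, with $h$ from Lemma 1. On the circle $|\zeta|=1+1/T$ one has $|h|\le(1+1/T)^T\|h\|_{\mathbb D}\le3c_1\sqrt T$. Let $\alpha_0$ consist of the Taylor terms of $e^h$ of degree below $L-k$. Cauchy's estimate gives
$$\|e^h-\alpha_0\|_{\mathbb D}\le(T+1)\,e^{3c_1\sqrt T}\,2^{-(L-k)/T}\le\tfrac14e^{-c_1\sqrt T},\tag{5}$$
where we take $L=\lceil c'T^{3/2}\rceil\ge2T+k$ with $c'$ sufficiently large. The polynomial $\alpha_0d$ has degree below $L$, and its coefficients of degree below $T$ are integers.

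**Step 2.** We round the remaining coefficients. Let $b_\iota\zeta^\iota$ be the lowest term of $b$. Start from $\beta_0=0$. For $j=T,\dots,L-1$ in turn, choose the coefficient of $\zeta^{j-\iota}$ in $\beta_0$, of modulus at most $\kappa/2$, so that the coefficient of $\zeta^j$ in $\alpha_0d+\beta_0b$ is an integer. Lower coefficients are unaffected. We obtain
$$\alpha_0d+\beta_0b=z+\zeta^Ls,\qquad z\in\mathbb Z[\zeta],\quad\deg s<k,\quad\|s\|_{\mathbb D}=O(\kappa).$$

**Step 3.** We remove the remainder $\zeta^Ls$. On the annulus, $sp_1/b$ has a Laurent expansion $\sum_{j\in\mathbb Z}\phi_j\zeta^j$ with real coefficients $\phi_j=O(\kappa^2\chi^{-|j|})$. Define the polynomials
$$\phi:=\zeta^L\sum_{|j|\le L/2}\phi_j\zeta^j,\qquad \alpha:=\alpha_0+\phi b-\zeta^Lsp_1,\qquad\beta:=\beta_0-\phi d-\zeta^Lsp_2 .$$
Then $\alpha d+\beta b=z+\zeta^Ls(1-p_1d-p_2b)=z$. This gives (a). The degree bound and (c) follow from the construction.

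On the unit circle, and hence on $\mathbb D$,
$$|\alpha-\alpha_0|\le c_0\sum_{|j|>L/2}|\phi_j|=O(\kappa^2\chi^{-L/2}).$$
Since $\kappa\le e^T$ and $L\ge c'T^{3/2}$, this is at most $\frac14e^{-c_1\sqrt T}$ for large $T$. Together with (5) and $e^{-c_1\sqrt T}\le|e^h|\le e^{c_1\sqrt T}$, it proves (b). ∎

### B. Main result

**Theorem 1.** Under Assumption 1, there is a finite set $\Omega$, depending on the process and the controller, with the following property. For every $\omega\in(\rho_c,1)\setminus\Omega$ there is a constant $c$ such that, for all sufficiently small $\varepsilon$, an $(\omega,\varepsilon)$-conversion exists with
$$\text{order}\le c\Big(\log\frac1\varepsilon\Big)^{3/2},\qquad N\le\varepsilon^{-c},\qquad M\le\varepsilon^{-c}.$$

In particular, fix $x_{\max}$ and take $l(0)=\varepsilon/M$ in Proposition 1. Then a modulus $q=\varepsilon^{-O(1)}$ suffices, and $\|u_a(t)-u(t)\|\le\varepsilon(x_{\max}+\frac12)$ for all $t$.

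**Proof.** Constants may depend on the process, the controller and $\omega$, but not on $\varepsilon$.

**Step 1.** We create a scalar channel through which all poles of the controller can be moved. Choose real vectors $f_y,f_u$ such that the polynomial row $\Gamma:=af_y^TP$ satisfies $\Gamma f_u\not\equiv0$. Choose distinct nonzero reals $\lambda_1,\dots,\lambda_{n_x}$ with $\Gamma(1/\lambda_i)f_u\ne0$, and let $g:=[1\ \cdots\ 1]^T$. Define
$$F_\eta:=(1-\eta)F+\eta\operatorname{diag}(\lambda_i),\qquad H_\eta:=(1-\eta)H+\eta f_ug^T.$$
The subscript $\eta$ refers to (2) with $(F,H)$ replaced by $(F_\eta,H_\eta)$. Put
$$U_\eta:=\zeta H_\eta\operatorname{adj}(I-\zeta F_\eta)g+d_\eta g_0,\qquad b_\eta:=\Gamma U_\eta .$$
Here $g_0\in\{0,f_u\}$ is chosen so that $b_0\not\equiv0$. This is possible because the two choices of $b_0$ differ by $d\,\Gamma f_u$. Let $\Omega$ be the set of numbers $1/|\zeta|$, where $\zeta$ is a nonzero root of $b_0$.

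Set $k:=n+n_x$, which bounds the degrees of $d_\eta$ and $b_\eta$. At $\eta=1$, the polynomial $d_1$ has degree $n_x$ and roots $1/\lambda_i$, and
$$b_1(1/\lambda_i)=\Gamma(1/\lambda_i)f_u\,\lambda_i^{-1}\prod_{j\ne i}(1-\lambda_j/\lambda_i)\ne0.$$
Consider the map $(p_1,p_2)\mapsto p_1d_\eta+p_2b_\eta$ on pairs with $\deg p_1<k$ and $\deg p_2<n_x$. Its matrix is square, polynomial in $\eta$, and invertible at $\eta=1$. By Cramer's rule, for all small $\eta>0$ the equation $p_1d_\eta+p_2b_\eta=1$ has a solution with coefficients bounded by $\eta^{-O(1)}$. The coefficients of $b_\eta$ are polynomials in $\eta$, so the lowest nonzero one has modulus at least $\eta^{O(1)}$.

From now on we substitute $\zeta/\omega$ for $\zeta$ in all polynomials and transfer matrices, keeping their names. Condition 2 then says that the closed-loop determinant has no zero in $\mathbb D$. If $\Delta=\sum_t\Delta(t)\omega^{-t}\zeta^t$ is analytic on $\mathbb D$ and divisible by $\zeta^\tau$, Cauchy's estimate gives
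$$\sum_t\|\Delta(t)\|\le\frac{\omega^\tau}{1-\omega}\|\Delta\|_{\mathbb D}.\tag{6}$$

Since $\rho_c<\omega$, the matrix $(I-\zeta A_{{\rm cl},\eta}/\omega)^{-1}$ is bounded and Lipschitz in $\eta$, uniformly on $\mathbb D$, for small $\eta$. We fix $\eta$ as a small constant multiple of $\varepsilon$, so that $\sum_t\|\Phi_\eta(t)-\Phi(t)\|\le\varepsilon/3$. We drop the subscript from $d,b,U,K,\gamma$.

Because $\omega\notin\Omega$, the polynomial $b_0$ has no zero on some closed annulus around the unit circle. Hence Lemma 2 applies for small $\varepsilon$, with fixed $k,c_0,\chi$ and with $\kappa=\varepsilon^{-c_2}$ for a constant $c_2$. Fix $c_3\ge c_2$ with $c_3\log(1/\omega)>2c_2+1$. Let $T$ be the least power of two above $c_3\log(1/\varepsilon)$. Take $\alpha,\beta$ from Lemma 2 and put $z:=\alpha d+\beta b$.

**Step 2.** We modify the controller. Define the polynomial row $V$ and the transfer matrix $K'$ by
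$$V:=d\big([af_y^T\ \ 0]-\Gamma K\big),\qquad K':=K+\frac{\beta}{dz}UV.\tag{7}$$
The $y$-columns of $V$ satisfy $V_yP=d\,\Gamma(I-K_yP)$. Therefore
$$I-K_y'P=(I-\beta U\Gamma/z)(I-K_yP).$$
The first factor has determinant $1-\beta b/z=\alpha d/z$. By (3),
$$a\,z\,\det(I-K_y'P)=\alpha\gamma.\tag{8}$$

Write $\tilde y:=(y,r)$. In the loop closed by $K'$ one has $u=K\tilde y+(U/d)v$, where $v:=\beta V\tilde y/z$. The signal $e_p:=af_y^Ty-\Gamma u$ equals $(V\tilde y-bv)/d$, and hence $\beta e_p=\alpha v$. On the other hand, (1) with zero initial state gives
$$e_p=af_y^T\nu+\tfrac\zeta\omega f_y^TC\operatorname{adj}\big(I-\tfrac\zeta\omega A\big)w,$$
whatever the controller is.

The term $(U/d)v$ is the effect of adding $gv$ to the state equation and $g_0v$ to the output equation of the $\eta$-controller. The transfer matrix of the $\eta$-loop from this injection to $(x_p,u)$ is bounded on $\mathbb D$, uniformly in $\eta$. Thus the closed-loop transfer matrices for $K'$ and $K$ differ by $\beta/\alpha$ times a uniformly bounded analytic matrix. By (6) and Lemma 2, the sum in condition 3 for this difference is at most
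$$\kappa^2e^{O(\sqrt T)}\omega^{T-k}\le\varepsilon/3$$
for small $\varepsilon$, by the choice of $c_3$.

**Step 3.** We realize $K'$ with an integer state matrix. From $p_1d+p_2b=1$ we get
$$\frac{\beta}{dz}=\frac{p_2}{d}+\frac{\beta p_1-\alpha p_2}{z}.$$
Hence $K'=K_0+UW/z$, where $W:=(\beta p_1-\alpha p_2)V$ and
$$K_0:=K+\frac{p_2UV}{d}=p_1dK+p_2U[af_y^T\ \ 0]+p_2\big((\Gamma U)K-U\Gamma K\big).$$

The matrix $K_0$ is polynomial. Indeed, the $(i,j)$ entry of the last bracket is $\sum_m\Gamma_m(U_mK_{ij}-U_iK_{mj})$. Each nonzero difference here is, up to sign, $d$ times a $2\times2$ minor of $[U/d\ \ K]$. That transfer matrix has a realization with state matrix $F_\eta/\omega$. By the Schur complement formula, $d$ times any of its minors is a polynomial.

The new controller is therefore
$$z\psi=W\tilde y,\qquad u=K_0\tilde y+U\psi,\tag{9}$$
with a scalar signal $\psi$ and $z(0)=1$. Realize the first equation in observer canonical form, and the second by shift registers for $\tilde y$ and $\psi$. The order is $O(T^{3/2})$. Since we work in the scaled variable, the matrices of this realization are $F'/\omega$, $[G'\ R']/\omega$, $H'$ and $[J'\ S']$.

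The state matrix $F'/\omega$ is an integer matrix. It is block triangular, with one companion block and nilpotent blocks, so $\det(I-\zeta F'/\omega)=z$. It does not depend on the coefficients of $K_0,U,W$. Rounding these coefficients to multiples of $1/N_1$ therefore gives condition 1 with $N=N_1^2$.

**Step 4.** We choose $N_1$. The loop formed by (1) and (9) reads $\mathcal M\,(x_p,u,\psi)=\mathcal N\,(w,\nu,r)$, where
$$\mathcal M=\begin{bmatrix}I-\zeta A/\omega&-\zeta B/\omega&0\\-K_{0,y}C&I&-U\\-W_yC&0&z\end{bmatrix},\qquad\mathcal N=\begin{bmatrix}\zeta I/\omega&0\\0&K_0\\0&W\end{bmatrix}.$$
By Schur complements and (3), $\det\mathcal M$ is the closed-loop determinant, both before and after rounding.

These matrices have fixed size. Their entries have degree $O(T^{3/2})$ and are bounded by $e^{O(T)}$ on $\mathbb D$. Before rounding, (8) gives $|\det\mathcal M|=|\alpha\gamma|\ge e^{-O(\sqrt T)}$ on $\mathbb D$, so $\|\mathcal M^{-1}\|_{\mathbb D}\le e^{O(T)}$.

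Rounding changes each entry by $O(T^{3/2}/N_1)$ on $\mathbb D$. Take $N_1=\lceil e^{c_4T}\rceil$ with $c_4$ sufficiently large. Then $\mathcal M$ remains invertible on $\mathbb D$, with inverse bounded by $e^{O(T)}$, which proves condition 2. Moreover, $\mathcal M^{-1}\mathcal N$ changes by at most $(1-\omega)\varepsilon/3$ on $\mathbb D$. Together with (6) and Steps 1 and 2, this proves condition 3.

Finally, the derivatives of the entries are bounded by $e^{O(T)}$ on the disc of radius $1+T^{-2}$. Hence $\mathcal M^{-1}\mathcal N$ is analytic and bounded by $e^{O(T)}$ on a disc of radius $1+e^{-O(T)}$. Cauchy's estimate gives $M\le e^{O(T)}$. Since $T=O(\log(1/\varepsilon))$, the proof is complete. ∎

**Remark 1.** The exponent $3/2$ comes from (5). The exponential of a polynomial of degree $T$ and norm $\sqrt T$ stays zero-free when it is truncated at a degree of order $T\sqrt T$. One might expect that a better construction needs only order $T$. The next theorem shows that this is almost never possible.

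**Theorem 2.** There is a set $E\subset(1,\infty)$ of Hausdorff dimension zero, independent of the process, the controller and $\omega$, with the following property. Suppose that Assumption 1 holds, $\omega\in(\rho_c,1)$, $\rho(F)>\omega$ and $\rho(F)/\omega\notin E$. Then there is $c>0$ such that
$$m_\omega(\varepsilon)\ge c\Big(\log\frac1\varepsilon\Big)^{3/2}$$
for all sufficiently small $\varepsilon$.

The proof rests on a counting lemma. For integers $k\ge2$, $T\ge1$ and a real $c>0$, call a triple $(X,Z,s)$ *admissible* if

- $X$ is a real $k\times k$ matrix with $1+1/k\le\rho(X)\le k$;
- $Z$ is a square integer matrix of any size;
- $s\in\mathbb R^T$ is a sum of at most $cT^{3/2}$ vectors of the form $\pm(\operatorname{Re}\xi^j)_{j=1}^T$ with $\xi\in\mathbb D$;
- $|\operatorname{tr}Z^j-\operatorname{tr}X^j-s_j|\le1$ for $1\le j\le T$.

Let $E(k,c,T)$ be the set of values of $\rho(X)$ over all admissible triples.

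**Lemma 3.** Let $\mu:=\frac1{3k}\log(1+1/k)$. For every $\theta>0$ there is $c>0$ such that, for all large $T$, the set $E(k,c,T)$ is covered by at most $e^{\theta T}$ intervals of length $e^{-\mu T}$.

**Proof.** Let $\sigma\in(0,1)$ be small, and put $c:=\sigma^{5/2}/4$ and $\ell:=\lceil\sigma T\rceil$.

**Step 1.** We cover the possible vectors $s$ by few cubes. For $0\le i<7T$, let $v_i:=(\cos\frac{2\pi ij}{7T})_{j=1}^T$. For $\xi\in\mathbb D$ and $x\in\mathbb R^T$, the maximum principle for harmonic functions and (B) give
$$\Big|\sum_jx_j\operatorname{Re}\xi^j\Big|\le2\max_i|\langle x,v_i\rangle|.$$
By separation, $(\operatorname{Re}\xi^j)_j\in2\operatorname{conv}\{\pm v_i\}$. Hence $s/(2cT^{3/2})$ is the expectation of a random element of $\{\pm v_i\}$.

The average of $\ell$ independent copies of this element has mean squared Euclidean error at most $T/\ell\le1/\sigma$. So some such average, multiplied by $2cT^{3/2}$, is a vector $s^\circ$ with
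$$\|s-s^\circ\|_1\le\sqrt T\cdot2cT^{3/2}/\sqrt\sigma=\sigma^2T^2/2.$$
There are at most $\binom{14T+\ell}{\ell}$ possible vectors $s^\circ$.

Round $(s-s^\circ)/(\sigma T)$ to a nearest integer vector. Rounding at most doubles the modulus of each entry, so the result has $1$-norm at most $\ell$. There are at most $\binom{2T+\ell}{\ell}$ such integer vectors. Thus all possible $s$ lie in at most $\binom{14T+\ell}{\ell}^2$ cubes of side $\sigma T$.

**Step 2.** We count the sequences $t_j:=\operatorname{tr}Z^j$, $1\le j\le T$, that occur with $s$ in one cube. Take two such triples, mark the second by tildes, and put $D_j:=\operatorname{tr}X^j-\operatorname{tr}\tilde X^j$. For large $T$,
$$|t_j-\tilde t_j-D_j|\le\sigma T+2\le2\sigma T,\qquad1\le j\le T.\tag{10}$$

Let $\Pi$ be the product of the characteristic polynomials of $X$ and $\tilde X$. It is monic of degree $2k$, and the moduli of its coefficients sum to at most $c_k:=(1+k)^{2k}$. By the Cayley–Hamilton theorem, $(D_j)_{j\ge0}$ satisfies the recurrence with characteristic polynomial $\Pi$. Also, $|D_j|\le\sigma T$ for $j<2k$ when $T$ is large.

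Suppose that $t_i=\tilde t_i$ for $1\le i<j$. Then $|D_i|\le2\sigma T$ for $i<j$ by (10). Hence $|D_j|\le2c_k\sigma T$, and
$$|t_j-\tilde t_j|\le L:=\lfloor4c_k\sigma T\rfloor .$$
Write $\det(I-\zeta Z)=1+\sum_{i\ge1}z_i\zeta^i$ with $z_i\in\mathbb Z$. Newton's identities read
$$t_j+z_1t_{j-1}+\dots+z_{j-1}t_1+jz_j=0.$$
They show that $z_i=\tilde z_i$ for $i<j$, and then that $j$ divides $t_j-\tilde t_j$.

Given its predecessors, $t_j$ therefore takes at most $1+\lfloor L/j\rfloor$ values. The number of sequences in one cube is at most
$$\prod_{j=1}^L\Big(1+\frac Lj\Big)=\binom{2L}{L}\le4^L .$$

**Step 3.** We show that the cube and the sequence $(t_j)$ nearly determine $\rho(X)$. If two triples share both, then $|D_j|\le2T$ for $j\le T$ by (10). Suppose that $\delta:=\rho(X)-\rho(\tilde X)>0$, and put $\tau:=T-2k+1$. With $\lambda_i,\tilde\lambda_i$ the eigenvalues of $X,\tilde X$, consider
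$$f(\lambda):=\sum_{i=1}^k\frac{\lambda_i^\tau}{\lambda-\lambda_i}-\sum_{i=1}^k\frac{\tilde\lambda_i^\tau}{\lambda-\tilde\lambda_i}.$$
Its expansion at infinity is $\sum_{j\ge0}D_{\tau+j}\lambda^{-j-1}$. The product $\Pi f$ is a polynomial, and its coefficients involve only $\Pi$ and $D_\tau,\dots,D_T$. They are therefore $O(T)$, with a constant depending on $k$.

Choose a radius $r_1\in(\rho(\tilde X),\rho(X))$ at distance at least $\delta/(2k)$ from the moduli of all eigenvalues. On $|\lambda|=r_1$ one has $|f|=O(T\delta^{-2k})$. The function $\lambda^{-\tau}f(\lambda)$ is $O(|\lambda|^{-2})$ at infinity. Its residues outside this circle add up to the number of $\lambda_i$ there, which is at least one. Integrating over the circle gives
$$1\le O\big(T\delta^{-2k}(1+1/k)^{-\tau}\big).$$
Hence $\delta\le e^{-\mu T}$ for large $T$.

Altogether, $\binom{14T+\ell}{\ell}^24^L\le(15e/\sigma)^{2\ell}4^L$ intervals suffice. For small $\sigma$ and large $T$, this is at most $e^{\theta T}$. ∎

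**Proof of Theorem 2.** Define
$$E:=\bigcup_{k\ge2}\ \bigcap_{c>0}\ \limsup_{T\to\infty}E(k,c,T).$$
For $c$ as in Lemma 3, the set $\limsup_TE(k,c,T)$ has Hausdorff dimension at most $\theta/\mu$. Since $\theta$ is arbitrary, $E$ has dimension zero.

Let $X$ be $F/\omega$, padded with zeros to a size $k$ for which $1+1/k\le\rho(X)\le k$. Since $\rho(X)\notin E$, there is $c>0$ such that
$$\rho(X)\notin E(k,c,T)\quad\text{for all large }T.\tag{11}$$

Consider any $(\omega,\varepsilon)$-conversion, of order $m$. Here $\zeta$ is again the unscaled delay. Let $\Phi_{uw}$ be the block of $\Phi$ from $w$ to $u$. The input sensitivity is
$$\Xi:=(I-K_yP)^{-1}=I+\sum_t\Phi_{uw}(t)B\,\zeta^t,$$
so $\|\Xi'-\Xi\|_{\mathbb D}\le\varepsilon\|B\|$.

Fix $r_0\in(0,1)$ with $|\det\Xi-1|\le1/4$ on $|\zeta|\le r_0$. For small $\varepsilon$, the function $\log\det\Xi'-\log\det\Xi$ is analytic and $O(\varepsilon)$ on this disc. The implied constant is independent of the conversion, because $\Xi'$ has size $n_u$.

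By (3), $\det\Xi=ad/\gamma$ and $\det\Xi'=ad'/\gamma'$. We use $\log\det(I-\zeta Y)=-\sum_{j\ge1}\operatorname{tr}(Y^j)\zeta^j/j$, apply Cauchy's estimate, and divide by $\omega^j$. With $Z:=F'/\omega$, this gives
$$|\operatorname{tr}Z^j-\operatorname{tr}X^j-s_j|=O\big(j\varepsilon(r_0\omega)^{-j}\big),\qquad s_j:=\operatorname{tr}(A_{\rm cl}'/\omega)^j-\operatorname{tr}(A_{\rm cl}/\omega)^j .$$
For small $\varepsilon$, the error is at most one for all
$$j\le T:=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/(r_0\omega))}\Big\rfloor .$$

The eigenvalues of $A_{\rm cl}'/\omega$ and $A_{\rm cl}/\omega$ lie in $\mathbb D$. So $s$ is a sum of $m+2n+n_x$ vectors of the required form. By (11), the triple $(X,Z,s)$ is not admissible. This forces $m+2n+n_x>cT^{3/2}$. ∎

The two theorems together give the following.

**Corollary 1.** Suppose that Assumption 1 holds and $\rho(F)>\rho_c$. For all $\omega\in(\rho_c,\min\{1,\rho(F)\})$ outside a set of Hausdorff dimension zero,
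$$m_\omega(\varepsilon)=\Theta\Big(\big(\log\tfrac1\varepsilon\big)^{3/2}\Big)\qquad(\varepsilon\to0).$$

**Remark 2.** Some exceptions in Theorem 2 are unavoidable. If $F/\omega$ is already an integer matrix, rounding the other matrices gives $m_\omega(\varepsilon)\le n_x$. If $\rho(F)<\omega$, the Taylor polynomials of $K$ converge geometrically on $|\zeta|\le1/\omega$, and truncation as in [6] gives $m_\omega(\varepsilon)=O(\log\frac1\varepsilon)$.

**Remark 3.** For fixed $\omega$, the matrices with $\rho(F)/\omega\in E$ form a Lebesgue null set, as one sees by integrating along rays. However, Theorem 2 does not decide whether a particular number, such as $3/2$, belongs to $E$. It also concerns only conversions in the sense of Definition 1. It does not restrict time-varying implementations such as [7], or designs in which $\omega$ changes with $\varepsilon$.

**Discussion on overheads.** Table I compares (4) with the main scheme of [1], which also treats a reference. In (4), the process model is needed only at design time, and all dynamics run on the server. The cost is the larger order of the encrypted controller.

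*Table I. Requirements of the two re-encryption free schemes*

| | Main scheme of [1] | Theorem 1 with (4) |
|---|---|---|
| Process | rational, observable | real, $P\not\equiv0$ |
| Ciphertexts to the actuator per step | $n+n_x+n_u$ | $n_u$ |
| Actuator | decrypts and runs both models | decrypts and rescales |
| Sensor | decrypts and encrypts | encrypts |
| Encrypted order | independent of accuracy | $O((\log\frac1\varepsilon)^{3/2})$ |

## IV. Numerical example

The following example can be checked by hand. There is no reference, and
$$A=2,\quad B=C=1,\qquad F=1.1,\quad G=1,\quad H=-0.55,\quad J=-2.5.$$
The closed-loop poles are $0$ and $0.6$. Since $s_F=0.55<\rho_c$, the condition of [1, Lemma 1] fails.

Take $\omega=0.8$. In the scaled variable, $P=b/a$ and $K=n_K/d$, where
$$a=1-\tfrac52\zeta,\quad b=\tfrac54\zeta,\quad d=1-\tfrac{11}8\zeta,\quad n_K=-\tfrac52+\tfrac{11}4\zeta,\quad\gamma=1-\tfrac34\zeta .$$
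At this size, $\alpha$ and $\beta$ can be chosen directly:
$$\alpha=1+\tfrac38\zeta+\tfrac{33}{64}\zeta^2+\tfrac{363}{512}\zeta^3,\qquad\beta=-\tfrac{103}{5120}\zeta^3,\qquad z=\alpha d+\beta b=1-\zeta-\zeta^4.$$
Jury's test shows that $\alpha$ has no zero in $\mathbb D$. Formula (7) with $U=1$ and $\Gamma=b$ gives $K'=(\alpha n_K+\beta a)/z$. This controller has order four, $F'/\omega$ is an integer companion matrix, and $\rho_c'<0.8$.

For $x_p(0)=1$, the scaled generating function of $u'-u$ is $\beta a/(\alpha\gamma)$. Table II lists the first values in the original scale.

*Table II. Original input and change caused by the conversion*

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $u(t)$ | −2.5 | 0.7 | 0.42 | 0.252 | 0.1512 | 0.0907 | 0.0544 |
| $u'(t)-u(t)$ | 0 | 0 | 0 | −0.0103 | 0.0175 | 0.0068 | 0.0011 |

The example also shows why $\omega<1$ is required. Suppose that conditions 1–3 held with $\omega=1$ and a very small $\varepsilon$. By Rouché's theorem applied to $\det\Xi'$, the integer matrix $F'$ would have exactly one eigenvalue outside the open unit disc, close to $1.1$. That eigenvalue would be a Pisot number, but the smallest Pisot number is $1.3247\ldots$ [18].

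## V. Conclusions

Under Assumption 1, the condition $\rho_c<s_F$ can be enforced by an arbitrarily small change of the closed-loop response, using any rational zooming-in factor in $(\rho_c,1)$ apart from finitely many. Accuracy $\varepsilon$ costs $O((\log\frac1\varepsilon)^{3/2})$ controller states and, for disturbance-free stabilization, a modulus polynomial in $1/\varepsilon$. For fixed $\omega$, the order is optimal for almost every controller with $\rho(F)>\omega$.

It remains open whether the finite set $\Omega$ can be removed, and whether the lower bound holds whenever $\rho(F)/\omega$ is a non-integer rational number greater than one.

## Appendix

**Proof of Proposition 1.** First close the loop with the converted controller over the reals, fed by $l(t)Q(y(t)/l(t))$ with unlimited quantizer range. This is the linear loop with a measurement error of norm at most $l(t)/2$.

The initial state contributes at most $\|\Phi'(t+1)\|x_{\max}\le M\omega^tx_{\max}$ to the norm of $(x_p(t),u'(t))$. The quantization errors contribute at most
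$$\sum_{i\le t}\|\Phi'(t-i)\|\,l(i)/2\le Ml(t)/2.$$
Hence $\|(x_p(t),u'(t))\|\le\Lambda l(t)$. Condition 3 gives $\|u'(t)-u(t)\|\le\varepsilon x_{\max}+Ml(t)/2$. Both $u'$ and $u$ tend to zero.

The vectors $Nx'(t)/l(t)$ and $N^2u'(t)/l(t)$ are integral and satisfy the recursion (4) over $\mathbb Z$. Moreover,
$$\|y(t)/l(t)\|\le\|C\|\Lambda,\qquad\|N^2u'(t)/l(t)\|\le N^2\Lambda<q/2.$$
By induction on $t$, the finite-range quantizer is not saturated and the actuator obtains $u_a(t)=u'(t)$. The encrypted loop therefore coincides with the real one. ∎
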